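\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ap}{\alpha_{\rm poly}}
\newcommand{\as}{\alpha_{\rm st}}
\title{Algorithmic storage capacity of correlated perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study $K$ perceptrons with independent Gaussian inputs and ask for how many patterns an algorithm can give their outputs prescribed permutation-symmetric correlations. The input dimension tends to infinity before $K$ does. The answer is governed by one explicit number $\Phi$, which measures how well the normalized vote of a subset of the units can be predicted from the remaining units. A polynomial-time algorithm realizes the correlations for $c/\Phi$ patterns per weight, with a universal $c>0$. Algorithms that are Lipschitz functions of the inputs cannot improve on this by more than a factor of order $\log(2+1/\Phi)+\log\log 3K$. For a family of tree networks whose output depends only on the number of active hidden units, we determine the capacity of Lipschitz algorithms exactly to leading order. Suitable members of this family store $(1-o(1))\log_2K$ random labels per weight, without error and in polynomial time. This attains the Mitchison--Durbin bound.
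\end{abstract}

\section{Introduction}

The hidden units of a multi-layer network share the work of storing a set of patterns, and this cooperation shows up as correlations between their outputs \cite{En,ME}. Malzahn, Engel and Kanter \cite{MEK} proposed to study the mechanism in isolation. They removed the output unit, prescribed the correlations $c_1,\dots,c_K$ between $K$ perceptrons, and calculated the resulting capacity within replica symmetry, in detail for $K=2$ and $K=3$. Their aim was to separate the correlations that are easy to implement from the difficult ones. They left open how correlations within partial sets of units determine the capacity, and which growth rates $(\log K)^\delta$ occur for large $K$.

Replica calculations of this kind concern the existence of couplings. In the present paper we take up the same questions for couplings that can be {\it found}. All results are rigorous. They hold for Gaussian inputs, with the input dimension tending to infinity at fixed $K$.

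{\it Easy and difficult correlations:}
Hide $r$ of the units and predict their sum, divided by $\sqrt r$, from the other units and the label. Let $\Phi$ be the mean square of the best prediction, maximized over $r$. For every permutation-symmetric set of correlations we give a polynomial-time algorithm that works at $c/\Phi$ patterns per weight (theorem \ref{th:alg}). No Lipschitz algorithm exceeds this by more than a factor $C[\log(2+1/\Phi)+\log\log3K]$ (theorem \ref{th:hard}). For weak correlations $\Phi$ is, up to constants, the total squared correlation carried by the heaviest octave of orders $m\le j<2m$. Correlations of comparable order therefore compete for the same resource, whereas the costs of different octaves do not add up.

{\it Scaling with the number of units:}
It follows that the capacity of Lipschitz algorithms is $(\log K)^{\delta+o(1)}$ if and only if $\Phi=(\log K)^{-\delta+o(1)}$. The parity machine has capacity $\log_2K$ to leading order according to the replica method \cite{BHK}, which is the upper bound of Mitchison and Durbin \cite{MD}. However, it puts all its correlation into one octave and has $\Phi=1$. We construct symmetric decoders that spread the correlation over order $\log K$ octaves, and compute their capacity for Lipschitz algorithms with the exact leading constant (theorem \ref{th:dec}). For the best of them a polynomial-time algorithm reaches the Mitchison--Durbin bound. In particular this excludes the second scenario of \cite{MEK}, in which $\delta=1$ is reserved for parity.

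{\it Relation to earlier work:}
The closest rigorous results concern projections of a Gaussian point cloud. Montanari and Zhou \cite{MZ} show that incremental message passing attains a class of laws of multi-dimensional projections described by a stochastic control problem. Huang, Sellke and Sun \cite{HSS} characterize the laws attainable by Lipschitz algorithms for a spherical or Ising weight vector. These descriptions are implicit, and they do not say how the threshold for a given law of $K$ signs behaves as $K$ grows. Our contribution is an explicit criterion with constants independent of $K$, together with the decoders that it suggests.

The algorithm belongs to the incremental family of \cite{Su,Mo,MZ} and follows F\"ollmer's drift \cite{Fo,Le}. The upper bound uses the idea of Huang and Sellke \cite{HS} of running an algorithm on branching copies of the data. Spreading a task evenly over scales is known to remove the algorithmic gap in the continuous random energy model \cite{ABM}, and a similar principle underlies irregular erasure codes \cite{LMSS}.

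Section 2 defines the capacities. Section 3 presents a sufficient and a necessary condition for learning, from which section 4 derives the general bounds. Section 5 evaluates them for two classes of correlations, section 6 treats the decoders, and section 7 concludes. The statements of section 3 are proved in three appendices.

\section{The learning problem for correlated perceptrons}

There are $K$ perceptrons with $n=N/K$ inputs each, and $P=\lfloor\alpha N\rfloor$ patterns. We write $a=\alpha K$ for the limit of $P/n$, and $\kappa=1/\alpha$. The inputs $\xi_k^\nu\in\mathbb R^n$ are independent standard Gaussian vectors and form the rows of $P\times n$ matrices $X_k$. The labels $\sigma^\nu=\pm1$ are independent, identically distributed and independent of $X=(X_1,\dots,X_K)$. Couplings $J_k\in\mathbb R^n$ produce fields and outputs
\[
h_k^\nu=J_k\cdot\xi_k^\nu,\qquad \tau_k^\nu=\sgn h_k^\nu .
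\]
We take $N\to\infty$ at fixed $K$ and $\alpha$. The letters $c,C$ denote positive universal constants unless stated otherwise, and $g$ denotes an independent standard Gaussian variable or vector.

A {\it target} is a law $\pi$ of $(\sigma,\tau_1,\dots,\tau_K)$ that has the correct label marginal and is invariant under permutations of the units. In the setting of \cite{MEK} all labels equal $+1$. A target is then the same thing as an admissible list of correlations:
\begin{equation}\label{target}
\pi(\tau)=2^{-K}\Big(1+\sum_{S\neq\emptyset}c_{|S|}\prod_{k\in S}\tau_k\Big).
\end{equation}

The capacity $\ap(\pi)$ is the supremum of the loads $\alpha$ at which a randomized polynomial-time algorithm achieves the following. With probability tending to one {\it all} pairs $(\sigma^\nu,\tau^\nu)$ lie in the support of $\pi$, and their empirical law converges to $\pi$ in probability. We count operations on real numbers. The algorithm and the prefactor of its running time may depend on $K$, $\alpha$ and $\pi$.

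We call an algorithm {\it stable}, or Lipschitz, if for each value of the labels and of its random seed
\[
|J_k|\le1,\qquad |J(X)-J(X')|\le L_0\,n^{-1/2}\|X-X'\|_F ,
\]
and if $|J_k|\to1$ in probability. The constant $L_0$ is arbitrary but independent of $n$, and there is no restriction on the running time. This is the type of algorithm studied in \cite{HS,HSS}. The capacity $\as(\pi)$ is the supremum of the loads at which, for every $\eta>0$, some stable algorithm brings the empirical law within $\eta$ of $\pi$ with probability tending to one.

For a decoder $f:\{\pm1\}^K\to\{\pm1\}$ we take unbiased labels. Then $\ap(f)$ is defined by requiring $f(\tau^\nu)=\sigma^\nu$ for all $\nu$, and $\as(f)$ by allowing an arbitrarily small fraction $\eta$ of errors.

The quantity that will control the capacities is
\begin{equation}\label{Phi}
\Phi(\pi)=\max_{1\le r\le K}r\rho_r,\qquad
\rho_r=\E_\pi\Big[\E_\pi(\tau_1\mid\sigma,\tau_{r+1},\dots,\tau_K)^2\Big].
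\end{equation}
Put $\zeta=(\tau_1+\dots+\tau_r)/\sqrt r$ and $V=\tau_{r+1}+\dots+\tau_K$. By symmetry
\begin{equation}\label{vote}
r\rho_r=\E\big[\E(\zeta\mid\sigma,V)^2\big].
\end{equation}

\section{Formalism}

{\it A sufficient condition.}
Let $\Psi(y)=\E\sgn(y+g)$. Given $\sigma$, let $(Z_t)_{0\le t\le1}$ be the process in $\mathbb R^K$ with density $2^K\pi(\sgn Z_1\mid\sigma)$ with respect to Wiener measure. Then $(\sigma,\sgn Z_1)$ has law $\pi$, and each $|Z_{1,k}|$ has the law of $|g|$. For $t<1$ the density of the process up to time $t$ is $F_t(\sigma,Z_t)$, where
\begin{equation}\label{Ft}
F_t(\sigma,z)=\sum_\tau\pi(\tau\mid\sigma)\prod_k\Big(1+\tau_k\Psi\big(z_k/\sqrt{1-t}\big)\Big)
\end{equation}
is smooth and positive. By Girsanov's theorem
\begin{equation}\label{sde}
Z_t=\beta_t+\int_0^tu(t')\,dt',\qquad u(t)=\nabla\log F_t(\sigma,Z_t),
\end{equation}
with a Brownian motion $\beta$ independent of $\sigma$. The drift is locally Lipschitz, so $Z$ is adapted to $(\sigma,\beta)$. Since $\nabla F_t(\sigma,Z_t)$ is a martingale under Wiener measure, $u$ is a martingale on $[0,1)$. We set
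\[
I_k(x)=\E\,u_k(1-x)^2\quad(0<x\le1),\qquad I_k(x)=0\quad(x>1).
\]

Let $x=1-t$ and $\hat\tau_k=\E(\tau_k\mid\sigma,(Z_{t,l})_{l\ne k})$, where $\tau=\sgn Z_1$. As a function of $z_k$, (\ref{Ft}) is proportional to $1+\hat\tau_k\Psi(z_k/\sqrt x)$. The function $\Psi'^2/(1-|\Psi|)$ is bounded and integrable. Hence
\begin{equation}\label{fisher}
I_k(x)\le\frac{\E\hat\tau_k^2}{x}\;\E\Big[\frac{\Psi'^2}{1-|\Psi|}\big(g\sqrt{t/x}\,\big)\Big]\le\frac{C\,\E\hat\tau_k^2}{\sqrt x}.
\end{equation}

\begin{proposition}\label{pr:suff}
Suppose that for some $\lambda\in(0,1)$, all $k$ and all $x\in(0,1]$,
\begin{equation}\label{cond}
a\,\frac{\log(1/\lambda)}{(1-\lambda)^2}\;x\,\big[I_k(x)-I_k(x/\lambda)\big]\le1 .
\end{equation}
Then $\ap(\pi)\ge\alpha$ and $\as(\pi)\ge\alpha$.
\end{proposition}

The algorithm is given in appendix A. It refines the couplings on smaller and smaller angular scales, and it uses all $N$ weights again at each scale. For this reason (\ref{cond}) contains no sum over scales.

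{\it A necessary condition.}
Consider a stable algorithm with fixed sequences of seeds and labels, the label frequencies converging. For $p\in[0,1]$ and independent copies $X^0,X^1,\dots$ of the inputs put
\[
X^{(i)}=\sqrt p\,X^0+\sqrt{1-p}\,X^i,\qquad J^i=J(X^{(i)}),\qquad \bar J=\E(J^1\mid X^0).
\]
By the Hermite expansion, $q_k(p)=\E|\bar J_k|^2$ is a power series in $p$ with nonnegative coefficients, and $q_k'(1)=\E\|\nabla J_k\|_F^2\le L_0^2$. Along a subsequence the $q_k$ therefore converge uniformly. In the limit
\[
x_k=1-p\,q_k(p),\qquad U=\sum_k\sqrt{x_k}
\]
are continuous in $p$, and they run from $1$ to $0$ and from $K$ to $0$ respectively. One may think of $U$ as the number of units whose output is still undecided when $X^0$ is known.

For a uniformly chosen pattern let $h_k=\xi_k^{(1)}\cdot J_k^1$ and $z_k=\sqrt p\,\xi_k^0\cdot\bar J_k$. These variables have bounded second moments, because $\E\|X_k\|_{\rm op}^2=O(n)$. Along a further subsequence $(\sigma,\tau,h,z)$ converges in law, jointly for the finitely many values of $p$ that we use. These letters now denote the limit. It satisfies $\tau_kh_k\ge0$, and $z=h$ for $p=1$.

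We write $D(Y\mid Y'\,\|\,Q)$ for the mean relative entropy of the conditional law of $Y$ given $Y'$ with respect to $Q$.

\begin{proposition}\label{pr:nec}
Let $\theta>0$, and restrict all vectors to a set $\mathcal K$ of units. Then
\begin{align}
D\Big(h+\theta g\;\Big|\;\sigma,z\;\Big\|\;\bigotimes_k\mathcal N(z_k,x_k+\theta^2)\Big)&\le\frac1{2a}\sum_{k\in\mathcal K}\log\Big(1+\frac{x_k}{\theta^2}\Big),\label{local}\\
D\Big(z+\theta g\;\Big|\;\sigma\;\Big\|\;\bigotimes_k\mathcal N(0,1-x_k+\theta^2)\Big)&\le\frac{|\mathcal K|}{2a}\log\Big(1+\frac1{\theta^2}\Big).\label{global}
\end{align}
\end{proposition}

The proof is in appendix B. Let $\tau^\theta=\sgn(h+\theta g)$. Let $Q_z$ be the product law on signs with means $m_k=\Psi(z_k/\sqrt{x_k+\theta^2})$. From (\ref{local}), the bound $\frac12\log(1+y^2)\le\log(1+y)$ for $y\ge0$, and concavity,
\begin{equation}\label{D0}
D_0:=D(\tau^\theta\mid\sigma,z\,\|\,Q_z)\le\kappa\log\Big(1+\frac U{K\theta}\Big).
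\end{equation}
We apply such bounds through the entropy inequality $\E\chi\le D+\log\E_Qe^\chi$. It implies that the mean of a variable which is subgaussian under $Q$ with variance parameter $1$ changes by at most $\sqrt{2D}$. For an event $E$ and any $y>0$ it gives
\begin{equation}\label{event}
\Prob(E)\le\big(D+e^yQ(E)\big)/y .
\end{equation}

Finally let $W=\sum_k\tau_k$, $W^\theta=\sum_k\tau_k^\theta$, $v(z)=\sum_k(1-m_k^2)$ and $\Lambda=1+\kappa\log K$. Appendix C proves the following estimates.

\begin{lemma}\label{lem}
{\rm(i)} If $\Prob(E)\le\delta\le1$, then $\E[W^2;E]\le CK(\kappa+\delta\log(e/\delta))$. The same holds for $W^\theta$.

\noindent In the remaining statements let $\alpha\ge1$.

\noindent{\rm(ii)} If $U\ge1$, then $\Prob(v(z)<cU)\le C\Lambda/U$.

\noindent{\rm(iii)} If $1/K\le\theta\le1$, then $\E|W-W^\theta|\le C\Lambda\sqrt{K\theta}$.

\noindent{\rm(iv)} If $\theta=1/(MK)$ with $M\ge2$, then $\Prob(W\ne W^\theta)\le C\kappa+C\Lambda M^{-1/2}$.
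\end{lemma}

\section{General results for arbitrary symmetric correlations}

\begin{theorem}\label{th:alg}
For every $K$ and every permutation-symmetric target $\pi$, both $\ap(\pi)$ and $\as(\pi)$ are at least $c/\Phi(\pi)$.
\end{theorem}

\begin{proof}
Given $(\sigma,\tau)$ the coordinates of $Z_t$ are independent, with densities $1+\tau_k\Psi(z/\sqrt x)$ with respect to $\mathcal N(0,t)$. The two possible densities have the common part $1-|\Psi|$, whose mass is
\[
\varepsilon=\tfrac2\pi\arcsin\sqrt x\ge\tfrac2\pi\sqrt x .
\]
Thus $Z_t$ can be simulated from a copy of $\tau$ in which each unit is erased independently with probability $\varepsilon$. Let $j$ be binomial with parameters $K-1$ and $\varepsilon$. Jensen's inequality gives
\[
\E\hat\tau_k^2\le\E\rho_{1+j}\le\Phi\,\E\frac1{1+j}\le\frac\Phi{K\varepsilon}.
\]
By (\ref{fisher}), $xI_k(x)\le C\Phi/K$. So (\ref{cond}) holds with $\lambda=1/2$ whenever $\alpha\Phi\le c$.
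\end{proof}

\begin{theorem}\label{th:hard}
For every $K$ and every permutation-symmetric target $\pi$ with $\Phi=\Phi(\pi)>0$,
\[
\as(\pi)\le\frac C\Phi\Big[\log\Big(2+\frac1\Phi\Big)+\log\log3K\Big].
\]
\end{theorem}

\begin{proof}
Take any limit law of a stable algorithm as in section 3, and symmetrize it over the units. Thus $\sqrt r\,\zeta$ is the sum of the outputs over an independent uniform set of $r$ units, and $V=W-\sqrt r\,\zeta$. Let $\psi=\E(\zeta\mid\sigma,V)$. We shall show that for every $r$
\begin{equation}\label{goal}
\E\psi^2\le C\kappa\,[\log(2+\alpha)+\log\log3K].
\end{equation}
This suffices. A successful algorithm also succeeds for some fixed sequence of seeds and typical labels, and $\Phi$ is continuous in $\pi$. So by (\ref{vote}) the right side of (\ref{goal}) bounds $\Phi(\pi)$. One then solves for $\alpha$, using $\log(2+\alpha)\le\log(2+1/\Phi)+\log(1+\alpha\Phi)$.

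Given $W$, the variable $\zeta-\sqrt r\,W/K$ is centred and subgaussian with parameter $1$, by Hoeffding's inequality for sampling without replacement. Lemma \ref{lem}(i) therefore gives
\begin{equation}\label{ui}
\E[\zeta^2;E]\le\omega(\delta):=C\big(\kappa+\delta\log(e/\delta)\big)\qquad\text{if }\Prob(E)\le\delta\le1 .
\end{equation}
With $\delta=1$ this proves (\ref{goal}) for $\alpha\le1$.

Now let $\alpha\ge1$ and $M=(C_0\alpha\Lambda)^{100}$, with a large constant $C_0$. It is enough to show $\E\psi^2\le C\kappa\log M$. By (\ref{ui}), any event of probability $O(\kappa)$ contributes $O(\kappa\log M)$ to $\E\zeta^2$. Choose
\[
\theta=\frac r{MK}\quad\text{if }r>M,\qquad\theta=\frac1{MK}\quad\text{if }r\le M.
\]
Let $W',V',\zeta',\psi'$ be the quantities formed from $\tau^\theta$. The bound (\ref{ui}) holds for $\zeta'$ too.

{\it Step 1: product laws.}
We need two facts about $Q_z$. First, conditionally on $V'$ the variable $\zeta'$ is subgaussian with parameter $1$ about its mean $\psi_z(V')$. To see this, let
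\[
G(y_1,y_2)=\prod_k\big[(1+m_k)y_1+(1-m_k)y_2\big].
\]
Condition on $j$ positive units outside the random set. The numbers of positive and negative units inside then have a generating polynomial proportional to $\partial_1^j\partial_2^{K-r-j}G$. By Rolle's theorem this polynomial splits into real linear factors, and its coefficients are nonnegative. So $\sqrt r\,\zeta'$ is conditionally distributed as a sum of $r$ independent signs.

Second, put $\bar m=\sum_km_k$. If $v(z)\ge2(r+1)$, then
\begin{equation}\label{prod}
\E_{Q_z}|\psi_z(V')|\le\sqrt r\,|\bar m|/K+C\sqrt{r/v(z)} .
\end{equation}
Indeed, for $|\chi|\le1$ we have $\E_{Q_z}\zeta'\chi(V')=\sqrt r\,K^{-1}\sum_km_k\chi_k$, where $\chi_k$ is the mean of $\chi(V')$ given that $k$ lies in the random set. Couple the sets for $k$ and $l$ by transposing $k$ and $l$. The two versions of $V'$ then differ in at most one summand, and their common part has variance at least $v(z)/2$. A sum of independent signs with this variance is unimodal, with largest atom at most $C/\sqrt{v(z)}$. Hence $|\chi_k-\chi_l|\le C/\sqrt{v(z)}$, which gives (\ref{prod}).

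{\it Step 2: the smoothed outputs.}
Choose $p$ so that $U=Mr$ if $Mr<K$, and take $p=0$ otherwise. In all cases (\ref{D0}) gives $D_0\le\kappa\log(1+M^3)$. We claim that the event $E=\{|\psi_z(V')|>M^{-1/6}\}$ has probability $O(\kappa)$.

For $p=0$ the law $Q_z$ is uniform, and $E$ is empty. Otherwise lemma \ref{lem}(i) and the entropy inequality give
\[
\E|\bar m|\le\E|W'|+\sqrt{2KD_0}\le C\sqrt{K\log M}.
\]
With (\ref{prod}), lemma \ref{lem}(ii) and $r<K/M$, this yields $\E\,\E_{Q_z}\min(1,|\psi_z|)\le CM^{-1/3}$. Therefore $\E\,Q_z(E)\le CM^{-1/6}$, and (\ref{event}) with $y=\frac1{12}\log M$ proves the claim.

Off $E$ we use the conditional subgaussian property and the chain rule for $D_0$. On $E$ we use (\ref{ui}). The result is
\begin{equation}\label{smooth}
\E\psi'^2\le\E\big[\E(\zeta'\mid\sigma,z,V')^2\big]\le4D_0+2M^{-1/3}+\E[\zeta'^2;E]\le C\kappa\log M .
\end{equation}

{\it Step 3: the true outputs.}
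Put $A^2=C_1\log M$ with $C_1$ large, and let $\delta=\Prob(|\psi|>A)$. Jensen's inequality gives $A^2\delta\le\E[\psi^2;|\psi|>A]\le\omega(\delta)$. If $\delta\le1/M$, then $\omega(\delta)=O(\kappa)$. If $\delta>1/M$, the second term of $\omega(\delta)$ is at most $A^2\delta/2\le\omega(\delta)/2$, and again $\omega(\delta)=O(\kappa)$. It remains to bound $\E\bar\psi^2$ for $\bar\psi=\psi\,1_{|\psi|\le A}$. Define
\[
H(\sigma,w)=\E\big[2\bar\psi(\sigma,V)\zeta-\bar\psi(\sigma,V)^2\;\big|\;\sigma,\,W=w\big].
\]
The expectation is hypergeometric, so it makes sense for every $w$ once we put $\bar\psi=0$ where it is undefined. We have
\[
\E H(\sigma,W)=\E\bar\psi^2,\qquad\E H(\sigma,W')\le\E\psi'^2 .
\]
By (\ref{smooth}) it suffices to bound the difference of the two left sides by $C\kappa\log M$. The integrand in $H$ is at most $2A^2+\zeta^2$ in absolute value. Events of probability $O(\kappa)$ may therefore be discarded. For $r\le M$, lemma \ref{lem}(iv) finishes the proof.

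For $r>M$, parts (i) and (iii) of the lemma allow us to assume that
\[
|W-W'|\le\sqrt r\,M^{-1/4},\qquad|W|\le\sqrt K\,M^{1/8}.
\]
Every $w$ between $W$ and $W'$ then satisfies $|w|\le2\sqrt KM^{1/8}\le K/2$. Let $T=(K+w)/2$. The number $j$ of positive units outside the random set has the law $b_T$ below, which we compare with $b_*$:
\[
b_T(j)=\frac{\binom{K-r}j\binom r{T-j}}{\binom KT},\qquad
b_*(j)=\frac{\binom{K-r}j\binom{r-1}{T-j}}{\binom{K-1}T}.
\]
The ratio $b_*/b_T$ is the number of negative units inside the set divided by its mean. Likewise $b_*/b_{T+1}$ is the number of positive units inside divided by its mean. Both ratios have variance at most $C/r$. The integrand in $H$ has $L^2$ norm at most $CA^2M^{1/8}$ under $b_T$ and under $b_{T+1}$. At fixed $j$ it changes by at most $4A/\sqrt r$ when $w$ increases by $2$. By Cauchy--Schwarz,
\[
|H(\sigma,w+2)-H(\sigma,w)|\le CA^2M^{1/8}/\sqrt r .
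\]
Hence $|H(\sigma,W)-H(\sigma,W')|\le CA^2M^{-1/8}\le C\kappa\log M$.
\end{proof}

The proof uses only the law of $(\sigma,W)$. The algorithm need not treat the perceptrons alike, and the bound persists if each $c_m$ is prescribed only on average over the subsets of size $m$.

\section{Weak correlations, and prescribed $c_1$ and $c_K$}

In this section all labels are $+1$, and $\asymp$ denotes equality up to universal factors. By theorems \ref{th:alg} and \ref{th:hard} it is enough to evaluate $\Phi$.

\begin{corollary}
If the density $2^K\pi(\tau)$ in (\ref{target}) lies between $1/2$ and $2$, then
\[
\Phi\asymp\max_{1\le m\le K}\ \sum_{m\le j<2m}\binom Kj c_j^2 .
\]
\end{corollary}

\begin{proof}
The case $K=1$ is trivial. By Parseval's identity $\rho_r\asymp\sum_j\binom{K-r}{j-1}c_j^2$. Thus
\[
r\rho_r\asymp\sum_j\frac{rj}K\,e_{rj}\binom Kjc_j^2,\qquad e_{rj}=\binom{K-r}{j-1}\Big/\binom{K-1}{j-1}.
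\]
Here $1-y\le e_{rj}\le e^{-y}$ with $y=(r-1)(j-1)/(K-1)$. The maxima of $(rj/K)e_{rj}$ over the dyadic ranges of $j$ have a bounded sum, which gives the upper bound. For the lower bound take $r=\max(1,\lfloor K/4m\rfloor)$. Then $(rj/K)e_{rj}\ge1/16$ for $m\le j<2m$.
\end{proof}

The case analysed in \cite{MEK} is that in which only $c_1$ and $c_K$ are fixed.

\begin{corollary}
Let $K\ge3$. Among the targets with given admissible values of $c_1$ and $c_K$,
\[
\min\Phi\asymp Kc_1^2+c_K^2 .
\]
\end{corollary}

\begin{proof}
Always $K\rho_K=Kc_1^2$ and $\rho_1\ge c_K^2$. If $|c_1|>1/6$, the bound $\Phi\le K$ gives the converse. Otherwise choose a unit $j$ uniformly, give the other units independent signs with mean $b$, and give unit $j$ the conditional mean $c_K\prod_{k\ne j}\tau_k$. The highest correlation is then $c_K$, and the lowest is $((K-1)b+c_Kb^{K-1})/K$. By continuity the latter equals $c_1$ for some $|b|\le3|c_1|$.

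Revealing $j$ can only increase $\rho_r$. Given $j$, the conditional mean of $\tau_1$ in (\ref{Phi}) is
\[
\pm c_Kb^{r-1}\quad(j=1),\qquad b\quad(1<j\le r),\qquad\frac{b\pm c_Kb^{r-1}}{1\pm c_Kb^r}\quad(j>r).
\]
Hence $\rho_r\le Cb^2$ for $r\ge2$, and $\rho_1\le C(b^2+c_K^2)$.
\end{proof}

\section{Decoders with logarithmic capacity}

The preceding results suggest a decoder that tests different patterns at different resolutions of the vote. Let $\varphi$ be a continuous probability density with compact support in $(0,1/2)$. Put $L=\log K$ and $\ell=\lceil L^2\rceil$. Divide the real line into consecutive intervals $E_1,\dots,E_\ell$ of equal $\mathcal N(K/2,K/4)$ measure. Let $y_i$ be a quantile of $\varphi$ of order $(i-\frac12)/\ell$, and let $w_i=\lceil K^{y_i}\rceil$. With $T$ the number of positive hidden units, define
\begin{equation}\label{decoder}
f_{K,\varphi}(T)=(-1)^{\lfloor T/w_i\rfloor}\qquad\text{for }T\in E_i .
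\end{equation}

\begin{theorem}\label{th:dec}
For fixed $\varphi$ and $K\to\infty$,
\[
\as(f_{K,\varphi})=\Big(\frac2{\max\varphi}+o(1)\Big)\log_2K,\qquad
\ap(f_{K,\varphi})\ge\Big(\frac2{\max\varphi}-o(1)\Big)\log_2K .
\]
Consequently there are symmetric decoders $f_K$ with $\ap(f_K)=(1+o(1))\log_2K$. No decoder has a larger storage capacity to leading order, whatever the running time.
\end{theorem}

\begin{proof}
Write $f=f_{K,\varphi}$, and let $\varphi$ be supported in $[\eta,\frac12-\eta]$. In this proof constants may depend on $\varphi$. Let $E$ be a union of intervals $E_i$ with $w_i\le w$. The partial sums of $f1_E$ are $O(\ell w)$. If the units are independent and $T$ has variance $v$, summation by parts and unimodality therefore give
\begin{equation}\label{abel}
|\E f(T)1_E(T)|\le C\ell w/\sqrt v .
\end{equation}
In particular $f$ has mean $O(K^{-c})$ under the uniform law.

{\it Lower bound.}
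Let $\pi(\cdot\mid\sigma)$ be uniform on $\{f=\sigma\}$. Put $x=1-t=e^{-2s}$ and $\mathcal D(s)=\E\log F_t(\sigma,Z_t)$. By (\ref{sde}) and It\^o's formula, $\mathcal D'(s)=KxI_1(x)$. Let
\[
d(y)=\tfrac12(1+y)\log(1+y)+\tfrac12(1-y)\log(1-y).
\]
With expectations under Wiener measure, $\mathcal D(s)=\E\,d(\E(f\mid Z_t))+O(K^{-c})$. Under that measure the units are independent given $Z_t$. Denote the conditional mean and variance of $T$ by $\mu$ and $v$. Both are sums of $K$ bounded independent terms, and
\[
\bar v:=\E v=\frac K{2\pi}\arccos t,\qquad b(s):=\tfrac12\log\bar v=\frac{L-s}2+{\rm const}+O(e^{-2s}).
\]
Define
\[
\Gamma(b)=\int_0^1d\Big(\E(-1)^{\lfloor y+e^bg\rfloor}\Big)\,dy .
\]
By Jensen's inequality $\Gamma$ decreases from $\log2$ to $0$, and it approaches both limits at least exponentially fast. We claim that, uniformly in $s\ge0$,
\begin{equation}\label{profile}
\mathcal D(s)=\frac1\ell\sum_i\Gamma\big(b(s)-\log w_i\big)+O(K^{-c}).
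\end{equation}

Suppose first that $K^\eta\le\bar v\le K^{1-\eta}$, and extend $f$ to the real line by rounding. Since $d$ is H\"older continuous, each of the following replacements costs $O(K^{-c})$.
\begin{itemize}
\item A sum of independent Bernoulli variables with variance $v$ is within $C/\sqrt v$ in total variation of the rounded normal law with the same mean and variance \cite[Theorem 7.1]{CGS}. Moreover ${\rm Var}\,v\le\bar v$. So we may replace $\E(f\mid Z_t)$ by $\E_gf(\mu+\sqrt{\bar v}\,g)$.
\item This function of $\mu$ is Lipschitz with constant $K^{-\eta/2}$. By the Berry--Esseen theorem and quantile coupling, $\mu$ is within $K^{\eta/4}$ of an $\mathcal N(K/2,K/4-\bar v)$ variable, except with probability $O(K^{-c})$. That law is within $O(K^{-\eta})$ of $\mathcal N(K/2,K/4)$ in total variation. So we may give $\mu$ the latter law.
\item Except with probability $O(K^{-c})$, $\mu$ is farther than $K^{1/2-\eta/4}$ from the endpoints of its interval $E_i$. So we may replace $f$ by the periodic function $(-1)^{\lfloor T/w_i\rfloor}$.
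\item The Gaussian density is unimodal with maximum $O(K^{-1/2})$. Averaging over a period therefore costs $O(w_i/\sqrt K)$ on each interval.
\end{itemize}
This proves (\ref{profile}) in the stated range. At its two ends the sum is within $O(K^{-c})$ of $0$ and of $\log2$. The sum and $\E\,d(\E(f\mid Z_t))$ are both monotone in $s$ with values in $[0,\log2]$. So (\ref{profile}) holds for all $s$.

Since $\Gamma$ is monotone, (\ref{profile}) gives $\mathcal D(s)=\int\Gamma(b(s)-Ly)\varphi(y)\,dy+O(L^{-2})$. Fix $\delta>0$ and put $\delta'=b(s)-b(s+\delta)$. Then
\[
L\,[\mathcal D(s+\delta)-\mathcal D(s)]=\int[\Gamma(y-\delta')-\Gamma(y)]\,\varphi\Big(\frac{b(s)-y}L\Big)\,dy+o(1).
\]
The kernel in brackets is nonnegative, has exponential tails and integrates to $\delta'\log2$. Also $\delta'$ is bounded, and $\delta'=\delta/2+o(1)$ wherever $\varphi(b(s)/L)\neq0$. The right side is thus $\frac\delta2\log2\cdot\varphi(\frac12-\frac s{2L})+o(1)$, uniformly in $s$.

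The function $e^{2s}\mathcal D'(s)=KI_1(x)$ is nondecreasing, because $u$ is a martingale. Hence $\mathcal D'(s)$ lies between the backward and forward difference quotients, up to factors $e^{\pm2\delta}$. As $\delta$ is arbitrary,
\begin{equation}\label{rate}
L\,\mathcal D'(s)=\frac{\log2}2\,\varphi\Big(\frac12-\frac s{2L}\Big)+o(1)
\end{equation}
uniformly in $s$. For bounded $s$ only the forward quotient is needed, and for $s<0$ we put $\mathcal D'=0$. With $\lambda=e^{-2\delta}$, the left side of (\ref{cond}) equals
\[
\alpha\,\frac{\log(1/\lambda)}{(1-\lambda)^2}\big[\mathcal D'(s)-\lambda\mathcal D'(s-\delta)\big]
\le\frac\alpha L\Big[\frac{\log(1/\lambda)}{1-\lambda}\,\frac{\log2}2\max\varphi+o(1)\Big].
\]
Take $\lambda$ close to $1$. Proposition \ref{pr:suff} then gives both lower bounds.

{\it Upper bound.}
For each $K$ take a stable algorithm whose error fraction is at most $1/K$, and pass to the limit of section 3. We may assume $\alpha\ge cL$, so that $\Lambda=O(1)$. Fix $0<y^-<y^+<\frac12$ and a small $\varepsilon>0$. Let $E$ be the union of the $E_i$ with $y_i\in[y^-,y^+]$, which is an interval. Choose $\theta$ and $p$ so that
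\[
K\theta=K^{2y^--\varepsilon},\qquad U=K^{2y^++\varepsilon},
\]
and let $T'$ be the number of positive entries of $\tau^\theta$. We collect three facts.

First, $\Prob(T'\in E)\to\int_{y^-}^{y^+}\varphi$. Indeed, by (\ref{global}) with $p=1$ the law of $\tau^{1/L}$ is asymptotically uniform. By lemma \ref{lem}(iii), both $W^{1/L}$ and $W^\theta$ differ from $W$ by $o(\sqrt K)$ in mean.

Second, $\Prob(T'\in E,\ f(T')\ne\sigma)\to0$. By lemma \ref{lem}(iii), $|T-T'|\le K^{y^--\varepsilon/4}$ with probability tending to one. The event that $T'$ lies in $E$ and within this distance of a sign change of $f$ has vanishing probability under the uniform law. By (\ref{global}) the relative entropy of $\tau^\theta$ with respect to that law is bounded. So by (\ref{event}) the actual probability of the event vanishes too.

Third, $\E_{Q_z}f(T')1_E(T')\to0$ in probability, by (\ref{abel}) and lemma \ref{lem}(ii).

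Apply the entropy inequality, conditionally on $(\sigma,z)$, to
\[
\chi=1_E(T')\big(\log2\cdot1_{f(T')=\sigma}-A\,1_{f(T')\ne\sigma}\big).
\]
Always $\E_{Q_z}e^\chi\le2$. By the third fact, $\E_{Q_z}e^\chi\le1+e^{-A}+o(1)$ with probability tending to one. Letting $K\to\infty$ and then $A\to\infty$, and using (\ref{D0}), we obtain
\[
\log2\int_{y^-}^{y^+}\varphi-o(1)\le D_0\le\frac{2(y^+-y^-+\varepsilon)L}\alpha+o(1).
\]
Let $\varepsilon\to0$ and shrink $[y^-,y^+]$ to a maximum point of $\varphi$. This gives the upper bound on $\as$.

Finally, $\max\varphi$ can be arbitrarily close to $2$, and a diagonal choice gives $f_K$. Optimality is the counting argument of \cite{MD}. For $a\ge1$ each perceptron realizes at most $(ea)^n$ dichotomies. Storage of random labels thus requires $\alpha\log2\le\log(e\alpha K)$, that is, $\alpha\le(1+o(1))\log_2K$.
\end{proof}

\section{Conclusions}

We have related the number of Gaussian patterns on which symmetric correlations can be learned to the predictability $\Phi$ of partial votes. The relation holds for all $K$ and all admissible $c_1,\dots,c_K$. It shows that an algorithm can spend the same weights once on every octave of correlations. The parity function uses a single octave. The decoders (\ref{decoder}) use order $\log K$ of them, and for a nearly flat $\varphi$ efficient learning comes arbitrarily close to the counting bound.

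Some limitations should be kept in mind. Theorems \ref{th:alg} and \ref{th:hard} differ by a factor of order $\log(2+1/\Phi)+\log\log3K$, and we do not know whether it can be removed. The upper bounds on $\as$ concern stable algorithms and say nothing about other polynomial-time procedures. We have not controlled how the prefactor of the running time depends on $K$. Non-Gaussian inputs, and a matching upper bound for targets without permutation symmetry, remain open.

\section{Appendix A}

Here we prove proposition \ref{pr:suff}. Fix a small $\eta>0$.

{\it Discretization.}
For integers $B$ and $j_0$ let $x_i=\lambda^{i/B}$, $t_i=1-x_i$ and $\Delta_i=x_i-x_{i+1}$, where $0\le i<j_0B$. Define the $K$-vectors
\[
G_i=\frac{\beta_{t_{i+1}}-\beta_{t_i}}{\sqrt{\Delta_i}},\qquad
\bar u_i=\E\big(u(t_i)\mid\sigma,G_0,\dots,G_{i-1}\big),\qquad
d_i=\bar u_i-\bar u_{i-B},
\]
with $\bar u_i=0$ for $i<0$. The sequence $(\bar u_i)_{i\ge0}$ is a martingale. Conditioning also on the later $G_j$ does not change $\bar u_i$, so $\E d_{i,k}^2\le I_k(x_i)-I_k(x_i/\lambda)$. Since $B\Delta_i\le x_i\log(1/\lambda)$, condition (\ref{cond}) allows us to choose $b_{i,k}\in[0,1]$ such that
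\[
v_{i,k}=\frac{\sqrt{aB\Delta_i}}{1-\lambda}\,d_{i,k}+b_{i,k}\,g_{i,k}
\]
has second moment one. Here the $g_{i,k}$ are auxiliary independent Gaussians. For fixed $k$, the $v_{i,k}$ with $i$ in one residue class modulo $B$ are orthonormal. Consider
\begin{equation}\label{hhat}
\hat h=\sum_i\sqrt{\Delta_i}\Big(G_i+\frac{v_i}{\sqrt{aB}}\Big).
\end{equation}
The auxiliary Gaussians contribute variance at most $1/(aB)$ to each coordinate. Since $\Delta_{i+B}=\lambda\Delta_i$, the $d_i$ contribute $\sum_i\Delta_i\bar u_i$, except that the last $B$ terms carry an extra factor $1/(1-\lambda)$. By (\ref{fisher}), these last terms and the part of (\ref{sde}) after time $1-\lambda^{j_0}$ vanish in $L^2$ as $j_0\to\infty$, uniformly in $B$.

For fixed $j_0$ let $B\to\infty$ along powers of two. The grids are nested and $u$ is continuous in $L^2$, so $\sum_i\Delta_i\bar u_i\to\int_0^{1-\lambda^{j_0}}u\,dt$ by martingale convergence. We can therefore fix $j_0$ and $B$ such that
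\[
\E\big|(1-\lambda^{j_0})^{-1/2}\hat h-Z_1\big|^2<\eta^2 .
\]
Approximate each $v_{i,k}$ in $L^2$ by a bounded, continuous, piecewise linear function of its arguments, and orthonormalize again within each residue class. If the approximation is good enough, the last inequality is preserved. Still $v_i$ depends on the $G_j$ only for $j<i$. These finitely many functions are built into the algorithm.

{\it First stage.}
Split the columns of each $X_k$ into $B$ blocks of width $n'=\lfloor n/B\rfloor$, ignoring the remainder. At step $i$, for each $k$, let $A$ be the block with index $i$ modulo $B$ and do the following.
\begin{enumerate}
\item Evaluate $v_{i,k}$ pattern by pattern, using the labels, the auxiliary Gaussians and the vectors $G_{j,l}$, $j<i$, already computed. Orthonormalize the resulting $P$-vector against the earlier vectors $e$ of this block, and call the result $e_{i,k}$.
\item Project $A^{\mathsf T}e_{i,k}$ orthogonally to the earlier vectors $w$ of this block. Write the result as $\chi_{i,k}w_{i,k}$ with $|w_{i,k}|=1$ and $\chi_{i,k}>0$.
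\item Form $G_{i,k}$ from $Aw_{i,k}$ by replacing its components along $e_{i,k}$ and along the earlier $e$ of this block by fresh standard Gaussians.
\end{enumerate}
The output is the unit vector $J_k=(1-\lambda^{j_0})^{-1/2}\sum_i\sqrt{\Delta_i}\,w_{i,k}$.

Before a step, the block is known only through the products $A^{\mathsf T}e$ and $Aw$ with earlier $e$ and $w$. Its restriction to their orthogonal complements is therefore still standard Gaussian. It follows that $\chi_{i,k}^2$ is chi-square with $n'-O(1)$ degrees of freedom, and that the $G_{i,k}$ are exactly independent standard Gaussian vectors. Moreover each earlier $A^{\mathsf T}e$ lies in the span of the earlier $w$, so $Aw_{i,k}$ is orthogonal to the earlier $e$. Hence
\[
Aw_{i,k}=\chi_{i,k}e_{i,k}+G_{i,k}+(\text{a vector of norm }O(1)\text{ in probability}).
\]
By the law of large numbers, $|e_{i,k}-v_{i,k}/\sqrt P|\to0$ in probability. Since $n'/P\to1/(aB)$, the fields reproduce (\ref{hhat}), up to the normalization. For the analysis, complete the increments $G_i^\nu$ of each pattern to a Brownian path. This gives independent copies $(\sigma^\nu,Z_1^\nu)$ of $(\sigma,Z_1)$ such that, with probability tending to one,
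\begin{equation}\label{close}
\sum_\nu|h^\nu-Z_1^\nu|^2\le\eta^2P .
\end{equation}
The signs of $h^\nu$ and $Z_1^\nu$ then agree for all but a fraction $O(K\eta^{2/3})$ of the patterns.

With probability tending to one, all $\|X_k\|_{\rm op}$ and all the fresh Gaussians are $O(\sqrt n)$, and all norms by which we divide are at least a constant times $\sqrt n$. For a fixed seed, consider the set of inputs on which this holds. By induction over the steps, $e_{i,k}$ and $w_{i,k}$ are $O(n^{-1/2})$-Lipschitz on this set and $G_{i,k}$ is $O(1)$-Lipschitz. Extend $J$ by Kirszbraun's theorem and project it onto the product of unit balls. This gives a stable algorithm, so $\as(\pi)\ge\alpha$.

{\it Second stage.}
Choose counts for the pairs $(\sigma,\tau)$ in the support of $\pi$ that are consistent with the labels and whose frequencies tend to $\pi$. Among the assignments $(\tau^\nu)$ with these counts, find one that minimizes $\sum_{\nu,k}(\tau_k^\nu h_k^\nu)_-^2$. This is a minimum-cost matching problem. The assignment $\sgn Z_1^\nu$ has the right counts after $o(P)$ changes, so by (\ref{close}) the minimum is at most $3\eta^2P$.

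We show that for small $\eta$ each perceptron can realize its assigned outputs exactly. Fix $k$, omit it from the notation, and put $\delta=1/(10a)$. The set $S=\{\nu:\tau^\nu h^\nu<\delta\}$ has at most $(2\delta+4\eta^2/\delta^2)P\le n/2$ elements.

For a standard Gaussian matrix $G$ of size $m\times n$ with $n-m\ge4$, and for $y\ge1$, one has \cite[Proposition 10.4]{HMT}
\[
\Prob\Big(s_{\min}(G)\le\frac{n-m+1}{e\,y\sqrt n}\Big)\le y^{-(n-m+1)}.
\]
Take a union bound over at most $2^P$ sets. With probability tending to one, every set of at most $3n/4$ rows of $X$ has smallest singular value at least $c_a\sqrt n$. Also $\|X\|_{\rm op}\le C_a\sqrt n$.

Put $\varepsilon=2\eta\sqrt a$. Suppose that a unit vector $y$ with nonnegative entries satisfies $|\sum_\nu y_\nu\tau^\nu\xi^\nu|<\varepsilon\sqrt n$. The scalar product with $J$ gives $\delta\sum_{\nu\notin S}y_\nu\le2\varepsilon\sqrt n$. Delete from $y$ the entries in $S$ and the $\lfloor n/4\rfloor$ largest other entries. What remains has Euclidean norm at most $5\varepsilon/\delta$. Therefore
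\[
\Big|\sum_\nu y_\nu\tau^\nu\xi^\nu\Big|\ge\Big[c_a\Big(1-\frac{5\varepsilon}\delta\Big)-C_a\frac{5\varepsilon}\delta\Big]\sqrt n ,
\]
which is a contradiction for small $\eta$. So the convex hull of the vectors $\tau^\nu\xi^\nu$ has distance at least $\varepsilon\sqrt{n/P}$ from the origin. By the perceptron convergence theorem, the perceptron rule finds couplings with exactly the outputs $\tau^\nu$ after $O(n)$ updates. Hence $\ap(\pi)\ge\alpha$.\qed

\section{Appendix B}

Here we prove proposition \ref{pr:nec}. Use $b$ copies $J^1,\dots,J^b$. By Gaussian concentration, $|\bar J_k|^2$, $\bar J_k\cdot J_k^i$ and $J_k^i\cdot J_k^j$ for $i\ne j$ all converge in probability to $q_k=q_k(p)$. With $\delta>0$ and independent standard Gaussian $n$-vectors $G_k^i$, put for $k\in\mathcal K$
\[
Y_k^0=\bar J_k+\frac\delta{\sqrt n}G_k^0,\qquad
Y_k^i=J_k^i-\bar J_k+\frac\theta{\sqrt n}G_k^i\quad(1\le i\le b).
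\]
For each $k$ these vectors are asymptotically orthogonal, with squared norms $q_k+\delta^2$ and $1-q_k+\theta^2$. Note that $1-q_k\le x_k$. By the capacity formula for the Gaussian channel, the mutual information between $Y$ and $(X^0,\dots,X^b)$ is at most
\begin{equation}\label{mi}
\frac n2\sum_{k\in\mathcal K}\Big[\log\Big(1+\frac1{\delta^2}\Big)+b\log\Big(1+\frac{x_k}{\theta^2}\Big)\Big]+o(n).
\end{equation}
The patterns are independent. So (\ref{mi}) also bounds the sum over $\nu$ of the mutual informations between $Y$ and the inputs of pattern $\nu$.

For a uniformly chosen pattern define
\[
\tilde z_k=\sqrt p\,\xi_k^0\cdot Y_k^0,\qquad
e_k^i=\xi_k^{(i)}\cdot Y_k^i+\sqrt{1-p}\,\xi_k^i\cdot Y_k^0 .
\]
If the pattern were independent of $Y$, these variables would converge to independent centred Gaussians, with variances $p(q_k+\delta^2)$ and $x_k+\theta^2+(1-p)\delta^2$. Under the true law they converge, along a subsequence, to a limit in which
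\[
\tilde z=z+\sqrt p\,\delta\,g^0,\qquad e^i=h^i-z+\sqrt{\theta^2+(1-p)\delta^2}\;g^i .
\]
Here $h^i$ is the field of copy $i$, and the $g^i$ are independent Gaussian vectors. By data processing, convexity and lower semicontinuity, the relative entropy between these two limits, given $\sigma$, is at most the limit of (\ref{mi}) divided by $P$.

The reference law is a product and the copies are exchangeable. By the chain rule this relative entropy is therefore at least $b$ times that of $e^1$ given $(\sigma,\tilde z)$. Divide by $b$ and let $b\to\infty$, which removes the first term of (\ref{mi}). Then let $\delta\to0$ and use lower semicontinuity once more. This gives (\ref{local}).

For $p>0$, the choice $b=0$ and $\delta=\theta/\sqrt p$ gives (\ref{global}). For $p=0$ its left side vanishes.\qed

\section{Appendix C}

Here we prove lemma \ref{lem}.

(i) We work at finite $n$. For $s\in\mathbb R^P$ let $\|s\|_k$ be the maximum of $s\cdot\tau$ over the strict dichotomies $\tau$ that perceptron $k$ can realize. The inputs are in general position, so these include the outputs of every $J_k\ne0$ with any breaking of ties.

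The class of dichotomies has VC dimension at most $n$, and its law is invariant under sign changes of single patterns. Under any probability weights, a class of VC dimension $n$ has $L^2$ covering numbers at most $(C/\varepsilon)^{Cn}$ \cite[Section 2.6]{VW}. For $|s|=1$, Dudley's entropy integral with the weights $s_\nu^2$ thus gives $\E\|s\|_k\le C\sqrt n$.

Changing $\xi_k^\nu$ changes $\|s\|_k$ by at most $2|s_\nu|$. By the bounded differences inequality,
\[
\Prob\Big(\sum_k\|s\|_k>CK\sqrt n+y\sqrt K\Big)\le e^{-y^2/2}.
\]
The sum is a seminorm in $s$. Take a $\frac12$-net in the unit sphere of each coordinate subspace of dimension $\lceil\delta P\rceil$. Together these nets have at most $(5e/\delta)^{\lceil\delta P\rceil}$ points. So with probability tending to one, for all couplings and all sets $S$ of at most $\lceil\delta P\rceil$ patterns,
\[
\frac1P\sum_{\nu\in S}(W^\nu)^2\le CK\big(\kappa+\delta\log(e/\delta)\big).
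\]
Every limit point of the empirical laws hence obeys the stated bound for all $\delta$. The right side is concave and increasing in $\delta$, so mixtures of these laws obey it too. For $W^\theta$ apply the same bound to the couplings $J_k+\theta G_k/\sqrt n$.

(ii) Put $\theta_0=U/(4K)$ and $\mathcal K=\{k:\sqrt{x_k}\ge2\theta_0\}$. Then $\sum_{k\in\mathcal K}\sqrt{x_k}\ge U/2$. Let $Y$ be the number of $k\in\mathcal K$ with $|z_k+\theta_0g_k|\le\sqrt{x_k}$. Under the reference law in (\ref{global}), $Y$ is a sum of independent indicators with mean at least $cU$. So the event $Y<c'U$ has reference probability at most $e^{-c''U}$. The relative entropy is at most $C\Lambda$, and (\ref{event}) with $y=c''U$ gives $\Prob(Y<c'U)\le C\Lambda/U$.

On the other hand, comparison of Gaussian tails gives
\[
\E(Y\mid z)\le2\sum_{k\in\mathcal K}\Prob\Big(g>\frac{2|z_k|}{\sqrt{x_k}}-2\;\Big|\;z\Big)
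\le C\sum_{k\in\mathcal K}\Big[1-\Psi\Big(\frac{z_k}{\sqrt{x_k}}\Big)^2\Big]\le Cv(z).
\]
If $v(z)$ is less than a small enough multiple of $U$, Markov's inequality shows that $\Prob(Y<c'U\mid z)\ge\frac12$. The claim follows.

(iii) Since $\tau_kh_k\ge0$, for every $\theta>0$
\begin{equation}\label{flip}
\Prob(\tau_k\ne\tau_k^\theta)\le\Prob(\theta g\ge|h_k|)\le C\,\Prob(|h_k+\theta g|\le\theta).
\end{equation}
Use (\ref{global}) for one unit with $p=1$ and noise $1/K$, and (\ref{event}) with $y=1$. They bound the right side of (\ref{flip}) at $\theta=1/K$ by $C\Lambda/K$. Thus $\E|W-W^{1/K}|\le C\Lambda$.

Obtain $h+\theta g$ from $h+g/K$ by adding independent noise. Under the reference law in (\ref{global}), $W^\theta-W^{1/K}$ is a sum of $K$ independent symmetric terms with values $0,\pm2$, each nonzero with probability at most $\theta$. Hence $\exp(|W^\theta-W^{1/K}|/\sqrt{K\theta})$ has bounded reference mean. The entropy inequality gives $\E|W^\theta-W^{1/K}|\le C\Lambda\sqrt{K\theta}$.

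(iv) For each $k$ separately, choose $p$ with $x_k=K^{-2}$ and put $s^2=x_k+\theta^2$. As in (iii), (\ref{global}) with noise $s$ gives $\Prob(|z_k+sg|\le s)\le C\Lambda/K$. For every real $z$ and $\theta\le s/2$,
\[
\Prob(|z+sg|\le\theta)\le C\,\frac\theta s\,\Prob(|z+sg|\le s).
\]
This is clear for $|z|\le s$, and for $|z|>s$ it follows because the density is monotone on $[-s,s]$.

So the event $|h_k+\theta g|\le\theta$ has probability at most $C\Lambda/(MK)$ under the reference law in (\ref{local}) with $\mathcal K=\{k\}$. The relative entropy there is at most $a^{-1}\log(1+M)$. By (\ref{event}) with $y=\frac12\log M$, the actual probability is at most $C/a+C\Lambda M^{-1/2}/K$. Insert this into (\ref{flip}) and sum over $k$.\qed

\end{document}
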